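# Learning to Count: The Price of Mean Pooling across Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the model selection guarantees of Li and Yang (2026) extend when one mean-pooled network must serve many sample sizes and is not told the sample size $n$. For two nested regular models that differ by one parameter, the optimal error with known $n$ has order $\sqrt{\log n/n}$. For binary observations, no function of the empirical measure attains this order at all $n\le N$: the smallest worst-case penalty factor is $\exp\{(2+o(1))\sqrt{\log N}/\log\log N\}$. For observations with a positive density on a cube and a simple null, Deep Sets with a fixed Lipschitz encoder, $k$ pooled coordinates and an arbitrary decoder have optimal all-$n$ rate $n^{-\gamma/2}$, where $\gamma^2=(k-1)(1-\gamma)$. With $d$ nuisance parameters and an encoder that contains an identifying moment function, $k-1$ becomes $k-d-1$. In the same continuous setting, one recurrent refinement restores the optimal order. We also find the exact extra logarithmic loss of a posterior decoder that is not told $n$, for a fixed identifying encoder with more coordinates than parameters.

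## 1 Introduction

The strength of statistical evidence depends on both the empirical distribution and the sample size. A success rate of 55% is compatible with a fair coin after twenty tosses and refutes it after twenty thousand. Mean-pooled networks see only the empirical distribution. This lets them accept datasets of any size, but it also means that duplicating a dataset leaves their output unchanged.

Li and Yang (2026) develop a theory for one such architecture, Residual Recurrent Deep Sets (RRDS), which repeats the averaging step of Deep Sets (Zaheer et al., 2017) with an encoder that depends on the current state. For nested models, their Theorem 3 gives a misselection probability of order $n^{-1/2}$ up to logarithms. The network behind that theorem has $n$ and $\log n$ written into its weights. Their discussion asks what can be gained by training a single network across sample sizes. For point estimation, Jiang, Wang and Yang (2026) have since shown that a Deep Sets decoder can be reused over a wide range of sizes without first-order loss.

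We show that model selection behaves differently, and we determine the loss in two settings. The first is a coin. Its empirical measure is a fraction, and the reduced denominator reveals $n$ up to a divisor. The resulting ambiguity is enough to rule out every bound of the form $(\log n)^C/\sqrt n$ holding at all sample sizes. This lower bound places no restriction on the size of the network, its regularity, or its number of refinements.

The second setting has continuous observations. Here Deep Sets can estimate $n$ from the sampling noise in pooled coordinates that are not needed to identify the parameter. Each spare coordinate supplies one degree of freedom, and no finite number of them suffices. With one spare coordinate, the optimal rate is $n^{-(\sqrt5-1)/4}$. In contrast, a single refinement can check whether the sample is large enough to support the effect just estimated. This separates RRDS from Deep Sets of every fixed width, even in exponential families. For posterior approximation, the same degrees of freedom lead to a Student distribution and an explicit loss.

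The lower bounds hold for every training method and every number of training tasks. The upper bounds are constructions, and we do not analyze their training. Appendix A discusses earlier work and the sources of our tools.

**Notation.** We write $P_n$ for the empirical measure, $Pf=\int f\,dP$, $|\cdot|$ for the Euclidean norm, $B(u,r)$ for a ball, and $a_+=\max(a,0)$. The positive constants $c,C$ do not depend on sample sizes, and their values vary between occurrences.

**Organization of the paper.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. Appendices B and C contain the proofs.

## 2 Inference across Sample Sizes

### 2.1 Size-blind rules

An RRDS network with $R$ refinements starts from $z^{(-1)}=0$ and computes
$$
z^{(r)}=z^{(r-1)}+\rho_r\bigl(P_n\phi_r(\cdot,z^{(r-1)}),\,z^{(r-1)}\bigr),\qquad r=0,\dots,R .
$$
Its output is a function of $z^{(R)}$. The case $R=0$ is a Deep Sets network $\rho(P_n\phi)$, with encoder $\phi$ and decoder $\rho$. We allow these maps to be more general than ReLU networks.

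A rule is *size-blind* if it is a function of $P_n$ alone. Every RRDS network is size-blind once its weights are fixed.

### 2.2 Model selection

Let $\Xi\subset\mathbb R^d$ be a compact rectangle with nonempty interior, where $d=0$ is allowed. Put $\Xi_2=\Xi\times[-\tau,\tau]$ with $0<\tau\le1$, and write $\eta=(\theta,t)$. The candidates are
$$
\mathcal M_1=\{P_{\theta,0}:\theta\in\Xi\},\qquad \mathcal M_2=\{P_\eta:\eta\in\Xi_2\}.
$$
A task draws $\mathcal M_j$ with probability $w_j>0$, then a parameter from a density $f_j$, then $n$ independent observations. The densities $f_1$ and $f_2$ are bounded above and away from zero on $\Xi$ and $\Xi_2$. When $d=0$, $\mathcal M_1$ is a single distribution.

A rule $q\in[0,1]$ gives the probability of selecting $\mathcal M_2$. Its errors at sample size $n$ are
$$
\alpha_n=\mathbb E[q\mid\mathcal M_1],\qquad \beta_n=\mathbb E[1-q\mid\mathcal M_2],\qquad \mathrm{err}_n(q)=w_1\alpha_n+w_2\beta_n .
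$$

**Assumption A1 (Binary observations).** We have $d=0$, and $P_t$ is Bernoulli with mean $p_0+t$, where $[p_0-\tau,p_0+\tau]\subset(0,1)$.

**Assumption A2 (Continuous observations).** The sample space is $[0,1]^{d_X}$. For $\eta$ in an open set $U\supset\Xi_2$, $P_\eta$ has a Lebesgue density with $0<p_-\le p_\eta\le p_+<\infty$. This density is twice continuously differentiable in $\eta$, with bounded derivatives. There is a Lipschitz map $T:[0,1]^{d_X}\to\mathbb R^{d+1}$ whose mean $\mu_T(\eta)=P_\eta T$ is injective on $U$ and has a nonsingular Jacobian.

The map $T$ plays the role of the moment function of Li and Yang. The benchmark with known $n$ is classical (Rubin and Sethuraman, 1965).

**Proposition 1 (Known sample size).** *Under A1 or A2, the minimum $\mathrm{BE}_n$ of $\mathrm{err}_n$ over all rules has order $\sqrt{\log n/n}$.*

Li and Yang (Appendix G) bound the misselection probability by $5\,\mathrm{BE}_n$ plus eight times the excess cross-entropy. Our lower bounds on misselection therefore carry over to their training criterion.

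## 3 Lower Bounds and Matching Constructions

### 3.1 Binary observations

**Theorem 1 (All size-blind rules).** *Under A1, for each fixed $\varepsilon\in(0,1)$ and as $N\to\infty$,*
$$
\inf_q\ \max_{N^{1-\varepsilon}\le n\le N}\sqrt n\,\mathrm{err}_n(q)
=\exp\left\{(2+o(1))\frac{\sqrt{\log N}}{\log\log N}\right\}.
$$
*The infimum is over all size-blind rules, which may depend on $N$. One rule, independent of $N$, attains the upper bound with the maximum taken over all $n\le N$.*

The right side grows faster than every power of $\log N$. Hence the rate in Theorem 3 of Li and Yang cannot hold simultaneously over these sample sizes, for any RRDS network.

The optimal rule uses a BIC-type threshold, with the reduced denominator of the sample mean in place of $n$. Its error is at most a constant multiple of $\mathrm{BE}_n\,\sigma(n)$, where
$$
\sigma(n)=\sum_{j\mid n}j^{-1/2}.
$$
This factor is bounded on average over $n$. The penalty in Theorem 1 comes from sample sizes with many small prime factors.

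### 3.2 Deep Sets with continuous observations

For a Lipschitz encoder $\phi:[0,1]^{d_X}\to\mathbb R^k$, define its *roughness* by
$$
\Lambda(\phi)=1\vee\sup_a\frac{\mathrm{Lip}(a^\top\phi)}{\mathrm{sd}(a^\top\phi)} .
$$
The supremum is over nonconstant linear combinations, and the standard deviation is under the uniform distribution. Every Lipschitz encoder, and so every ReLU encoder, has finite roughness. For $\nu\ge0$, put
$$
\gamma_\nu=\frac{\sqrt{\nu^2+4\nu}-\nu}{2}\in[0,1),\qquad\text{so that}\qquad \gamma_\nu^2=\nu(1-\gamma_\nu).
$$

**Theorem 2 (Exact exponent for Deep Sets).** *Assume A2. Let $q=\rho(P_n\phi)$, with $\phi$ a Lipschitz map into $\mathbb R^k$ and $\rho$ measurable. Set $\nu=k-d-1$ if $T$ is an affine function of $\phi$, and $\nu=k-1$ otherwise.*

*(a) Whenever $N\ge n\ge C\Lambda(\phi)^{9k}$,*
$$
(N/n)^{\nu/2}\,\mathrm{err}_n(q)+\sqrt n\,\mathrm{err}_N(q)\ge c. \tag{1}
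$$
*The constants depend only on $k$, the model and the task distribution. Consequently,*
$$
\limsup_{n\to\infty}\,n^{\gamma_\nu/2}\,\mathrm{err}_n(q)>0 .
$$

*(b) Let $\phi=(T,S)$, where $S$ has $\nu\ge1$ Lipschitz coordinates and $1,\phi_1,\dots,\phi_k$ are linearly independent. Then one decoder satisfies $\mathrm{err}_n\le C_\phi\, n^{-\gamma_\nu/2}$ for all $n$.*

The exponent is thus exact among all fixed Lipschitz encoders when $d=0$. For general $d$, it is exact among those that contain $T$.

| Spare coordinates $\nu$ | 0 | 1 | 2 | 10 | $n$ known |
|---|---|---|---|---|---|
| Exponent of $1/n$ | inconsistent | 0.309 | 0.366 | 0.458 | 0.5 |

In an exponential family with sufficient statistic $T$, pooling $T$ alone loses nothing at any given $n$, yet it admits no consistent size-blind selector. The extra coordinates carry no information about $\eta$ given $(P_nT,n)$, but their number determines the rate.

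Inequality (1) involves only two sample sizes and is uniform over networks. It therefore covers joint training at sizes $N$ and $\lceil N^{\gamma_\nu}\rceil$, provided the trained encoder has roughness at most $cN^{\gamma_\nu/(9k)}$.

Some polynomial restriction on roughness is needed. Let $x$ be the first coordinate of an observation and let $f=e^{-N^4x}$. The ratio $P_nf^2/(P_nf)^2$ lies in $(n-1,n]$ whenever the two smallest values of $x$ differ by at least $N^{-4}\log(2n^2)$. For $n\le N$, this has probability $1-O(1/n)$. Appending $f$ and $f^2$ to $T$ therefore reveals $n$, at the cost of roughness polynomial in $N$.

### 3.3 One refinement

**Theorem 3 (One refinement removes the loss).** *Under A2, there is an RRDS network with $R=1$ and pooled dimension $\max(d+1,2)$ such that*
$$
\mathrm{err}_n\le C\sqrt{\log n/n}\qquad\text{for all } n\ge2 .
$$
*Its maps are Lipschitz and do not depend on $n$. The initial encoder is $T$, the refinement encoder consists of two ReLU units, and the selection is the sign of the output logit.*

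The first pass estimates $t$ and computes how many observations would make that estimate significant. The second pass examines a window whose width is the reciprocal of this number. If the window is occupied but has small empirical mass, the sample must be large. The state lets a fixed encoder examine the data at a scale that the data have chosen.

### 3.4 Posterior distributions

Now draw $\eta$ from $f_2$, put $D=d+1$, and fix an encoder as in Theorem 2(b), so that $k=D+\nu$. A posterior decoder returns a density $q(\cdot\mid P_n\phi)$ on $\mathbb R^D$. Its normalized logarithmic loss is
$$
\mathcal L_n(q)=-\mathbb E\log q(\eta\mid P_n\phi)+\tfrac D2\log n .
$$
Let $G(\eta)$ be the Jacobian of $P_\eta\phi$, and let $\Sigma(\eta)=\mathrm{Cov}_\eta\,\phi$. Define
$$
V=(G^\top\Sigma^{-1}G)^{-1},\qquad H=\tfrac12\,\mathbb E\log\det\{2\pi eV(\eta)\}.
$$
With $\psi$ the digamma function, write
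$$
e_j=\log\Gamma(j/2)+j/2-(j/2)\psi(j/2)
$$
for the differential entropy of $\log\chi^2_j$.

**Theorem 4 (Exact loss for posterior decoders).** *Assume A2 and let $f_2$ be continuous on $\Xi_2$. A Gaussian decoder that is given $n$ has $\mathcal L_n\to H$. Over decoders that do not depend on $n$,*
$$
\inf_q\ \limsup_{n\to\infty}\mathcal L_n(q)=H+e_\nu-e_k .
$$
*The infimum is approached by a multivariate Student density with $\nu$ degrees of freedom, mixed with a small multiple of the prior.*

The true posterior minimizes logarithmic loss. Hence its expected Kullback–Leibler divergence from any decoder that does not depend on $n$ has upper limit at least $e_\nu-e_k>0$. For fixed $D$ and large $k$, this gap is asymptotic to $D/(2k)$.

## 4 Discussion

Accepting datasets of every size does not make a network statistically adequate at every size. For binary data, the loss is unavoidable within mean pooling. For continuous data, it is polynomial for Deep Sets with a fixed Lipschitz encoder, and one refinement removes it. Supplying $n$ to the decoder also removes these obstructions, so the results measure the value of that input.

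Several questions remain. Our constructions use general decoders, and we have not determined the number of tasks needed to learn ReLU approximations to them over a finite range of sizes. The power $9k$ in Theorem 2 is not optimized. When the models differ by several parameters, the best exponent over all encoders is also open.

## Appendix A. Related Literature

**Inference across sample sizes.** Sainsbury-Dale et al. (2024) train point estimators with a random number of replicates. The closest theory is that of Jiang, Wang and Yang (2026). They relate Deep Sets to the generalized method of moments and prove transfer from size $m$ to sizes $n=o(m^2)$. They leave transfer beyond point estimation, including posterior dispersion, for future work. Wehenkel et al. (2026) and Sun et al. (2026) give the sample size to the posterior network. We know of no earlier sharp statistical lower bounds for withholding it.

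**Limits of pooling.** It is well known that a mean cannot distinguish a multiset from its replications; see Xu et al. (2019). That observation does not bound the risk under independent sampling, as Theorem 3 shows. Lower bounds on pooled dimension, such as those of Syed et al. (2026), concern universal approximation at a fixed set size.

**Tools.** The maximal order of $\sigma(n)$ is due to Gronwall (1913). Lemma 1 below is a uniform version of the local limit theorem of Prokhorov (1952) and uses the classical splitting argument. Its topological step is related to the result of Banakh et al. (2019) on sums of continua. The residual used to estimate scale is the overidentification residual of Hansen (1982), and the ratio in Section 3.2 is the weighting effect of Kish (1965). Optimality of Student densities in Gaussian location–scale problems is classical; see Liang and Barron (2004). In Theorem 4, the unknown scale is $n^{-1/2}$.

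## Appendix B. Proofs of the Main Results

### B.1 Preliminary results

Under A2, restrict $\mu_T^{-1}$ to a compact neighborhood of $\mu_T(\Xi_2)$. Extend it to a Lipschitz map from $\mathbb R^{d+1}$ into a compact rectangle in $U$, and put
$$
\hat\eta=(\hat\theta,\hat t)=\mu_T^{-1}(P_nT).
$$
Under A1, let $\hat\eta=\hat t$ be the sample mean minus $p_0$. In both cases, uniformly on $\Xi_2$,
$$
\mathbb P_\eta(|\hat\eta-\eta|>s)\le Ce^{-cns^2},\qquad D_{\rm KL}(P_\eta\|P_{\eta'})\le C|\eta-\eta'|^2. \tag{2}
$$
The first bound follows from Hoeffding's inequality. The second follows by comparison with the $\chi^2$ divergence.

The following lemma is proved in Appendix C. Let $g_\Sigma$ denote the $\mathcal N(0,\Sigma)$ density.

**Lemma 1 (Uniform local limit bound).** *Let $\phi:[0,1]^{d_X}\to\mathbb R^k$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, with mean zero and identity covariance under the uniform distribution. Let $P$ have a density between $p_-$ and $p_+$, and put $\Sigma=\mathrm{Cov}_P\,\phi$. For $n\ge C\Lambda^{9k}$, the law of $\xi_n=\sqrt n(P_n\phi-P\phi)$ is the sum of a measure with density $h_n$ and a measure of mass at most $Ce^{-cn^{1/9}}$, where*
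$$
\sup_v|h_n(v)-g_\Sigma(v)|\le Cn^{-1/3},\qquad h_n(v)\le Ce^{-c|v|^2/\Lambda^2}.
$$
*The constants depend only on $k,d_X,p_-,p_+$.*

Note that $p_-I\preceq\Sigma\preceq p_+I$.

**Proof of Proposition 1.** For the upper bound, select $\mathcal M_2$ when $|\hat t|>C\sqrt{\log n/n}$ and apply (2).

For the lower bound, let $Q_0$ and $Q_1$ be the laws of the data with $\theta$ uniform on $\Xi$. Under $Q_0$ take $t=0$, and under $Q_1$ take $t$ uniform on $[0,s]$, where $s=c\sqrt{\log n/n}$. For small $c$, convexity and (2) give $D_{\rm KL}(Q_1\|Q_0)\le(\log n)/8$.

We may assume $\alpha_n\le n^{-1/3}$, so that $Q_0q\le Cn^{-1/3}$. Data processing gives
$$
Q_1q\cdot\log(1/Q_0q)\le D_{\rm KL}(Q_1\|Q_0)+\log2 .
$$
Thus $Q_1q\le1/2$ for large $n$, and $\beta_n\ge cs$. ∎

### B.2 Proof of Theorem 1

A size-blind rule is a function $q(S_n/n)$ of the success frequency. Let $n_*=\prod_{p\le y}p$ be the largest product of initial primes not exceeding $N$, with $y$ prime. Bertrand's postulate and the prime number theorem give $n_*\ge N/(2y)$ and $y\sim\log N$. The number of divisors of $n_*$ is $2^{\pi(y)}=N^{o(1)}$, where $\pi(y)$ counts the primes up to $y$.

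Every $n\le N$ has at most $\pi(y)$ distinct prime factors. Hence
$$
\prod_{p\le y}(1+p^{-1/2})=\sigma(n_*)\le\max_{n\le N}\sigma(n)\le\prod_{p\le y}(1-p^{-1/2})^{-1}.
$$
The logarithms of both products are asymptotic to
$$
\sum_{p\le y}p^{-1/2}\sim\frac{2\sqrt y}{\log y}\sim\frac{2\sqrt{\log N}}{\log\log N}. \tag{3}
$$

**Step 1: Upper bound.** Write $S_n/n=a/m$ in lowest terms, and select $\mathcal M_2$ when
$$
|a/m-p_0|>\sqrt{\log(em)/m}.
$$
The threshold decreases in $m$, and $m\le n$. Hoeffding's inequality therefore gives $\alpha_n\le2(en)^{-2}$.

Under $\mathcal M_2$, each value of $S_n$ has probability at most $C/n$, because
$$
\int_0^1\binom ns p^s(1-p)^{n-s}\,dp=\frac1{n+1}. \tag{4}
$$
For each $m\mid n$, at most $3\sqrt{m\log(em)}$ fractions with denominator $m$ lead to selecting $\mathcal M_1$. Since $\sum_{m\mid n}\sqrt m=\sqrt n\,\sigma(n)$,
$$
\beta_n\le C\sqrt{\log(en)/n}\;\sigma(n).
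$$
The upper bound follows from (3).

**Step 2: Constraints at the divisors of $n_*$.** Fix a rule and let $K$ be the maximum in the theorem. We may assume $K\le e^{\sqrt{\log N}}$, since otherwise the lower bound already holds.

For a divisor $m\ge N^{1-\varepsilon}$ of $n_*$, let $I_m$ be the set of integers $a$ coprime to $m$ with $|a-mp_0|\le\sqrt m$. Inclusion–exclusion gives, for large $N$,
$$
|I_m|=2\sqrt m\prod_{p\mid m}(1-1/p)+O(2^{\pi(y)})\ge\frac{\sqrt m}{y}.
$$
Here we used $\prod_{2\le j\le y}(1-1/j)=1/y$.

By Stirling's formula, each $a\in I_m$ has probability at least $c/\sqrt m$ under $\mathcal M_1$ at sample size $m$. Thus
$$
\sum_{a\in I_m}q(a/m)\le C\sqrt m\,\alpha_m\le CK .
$$
Since $K=N^{o(1)}$, it follows that
$$
\sum_{a\in I_m}\{1-q(a/m)\}\ge\frac{\sqrt m}{2y}. \tag{5}
$$

**Step 3: Accumulation at sample size $n_*$.** The fractions in (5) are reduced, so they are distinct across all $m$. Each is a possible value of $S_{n_*}/n_*$ and lies within $o(1)$ of $p_0$.

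Each also has probability at least $c/n_*$ under $\mathcal M_2$. Indeed, the normalized integrand in (4) is a beta density with mean $p_0+o(1)$ and variance $O(1/n_*)$. It therefore concentrates where the prior density is bounded below.

The divisors smaller than $N^{1-\varepsilon}$ contribute at most $N^{(1-\varepsilon)/2+o(1)}=o(\sqrt{n_*})$ to $\sum_{m\mid n_*}\sqrt m$. Summing (5) now gives
$$
K\ge w_2\sqrt{n_*}\,\beta_{n_*}\ge\frac{c}{y\sqrt{n_*}}\sum_{m\mid n_*,\ m\ge N^{1-\varepsilon}}\sqrt m\ge\frac{c\,\sigma(n_*)}{y}.
$$
The lower bound follows from (3). ∎

### B.3 Proof of Theorem 2

For the lower bound, we find a set of pooled values that is charged both by $\mathcal M_1$ at size $n$ and by $\mathcal M_2$ at size $N$. The decoder must err on this set at one of the two sizes.

**Step 1: Normalization.** Remove affine dependencies among the coordinates of $\phi$. This can only decrease $k$, which strengthens (1). If no coordinate remains, then $q$ is constant and (1) is immediate.

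Otherwise, center and whiten $\phi$ under the uniform distribution, absorbing the change into $\rho$. The new encoder is $\Lambda(\phi)$-Lipschitz. Put $\mu(\eta)=P_\eta\phi$. Bessel's inequality gives
$$
|\mu(\eta)-\mu(\eta')|\le\|p_\eta-p_{\eta'}\|_{L^2}\le L|\eta-\eta'|,
$$
with $L\ge1$ independent of $\phi$. By Lemma 1, for $m\in\{n,N\}$,
$$
\text{the law of }P_m\phi\text{ under }\eta\text{ dominates } c\,m^{k/2}\,du\text{ on }B(\mu(\eta),3m^{-1/2}). \tag{6}
$$

**Step 2: General encoders.** Here $\nu=k-1$. Fix $\theta$. We prove (1) with $\alpha_m$ replaced by $\mathbb E_{\theta,0}\,\rho(P_m\phi)$ and $\beta_m$ replaced by $\int_0^\tau\mathbb E_{\theta,t}[1-\rho(P_m\phi)]\,dt$. Integration over $\theta$ then gives the claim, because the priors are bounded below.

Suppose first that the curve $\mu(\theta,t)$, $0\le t\le\tau$, stays in $B(\mu(\theta,0),n^{-1/2})$. By (6), all the corresponding laws at size $n$ dominate a common measure of mass $c$. Hence $\alpha_n+\beta_n\ge c$.

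Otherwise, stop the curve when it first reaches the boundary of that ball. Let $\mathcal T$ be the $N^{-1/2}$-neighborhood of the stopped curve. The curve is connected and has diameter at least $n^{-1/2}$. Thus $\mathcal T$ contains at least $c\sqrt{N/n}$ disjoint balls of radius $N^{-1/2}$, and
$$
\mathrm{vol}(\mathcal T)\ge c\,n^{-1/2}N^{-\nu/2}. \tag{7}
$$
Moreover, $\mathcal T\subset B(\mu(\theta,0),2n^{-1/2})$. For each $u\in\mathcal T$, the values of $t$ with $|u-\mu(\theta,t)|\le2N^{-1/2}$ include an interval of length $cN^{-1/2}$. Applying (6) at the two sample sizes gives
$$
\alpha_n\ge c\,n^{(\nu+1)/2}\int_{\mathcal T}\rho,\qquad \beta_N\ge c\,N^{\nu/2}\int_{\mathcal T}(1-\rho). \tag{8}
$$
Combining (7) and (8),
$$
(N/n)^{\nu/2}\alpha_n+\sqrt n\,\beta_N\ge c\sqrt n\,N^{\nu/2}\,\mathrm{vol}(\mathcal T)\ge c .
$$

**Step 3: Encoders containing $T$.** Here $\nu=k-d-1$, and we no longer fix $\theta$. Write $T=b+A\phi$. The norm of $A$ is bounded in terms of $T$, because the coordinates of $\phi$ are orthonormal. Hence $|\mu(\eta)-\mu(\eta')|\ge c|\eta-\eta'|$ on $\Xi_2$.

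Let $\mathcal T$ be the $N^{-1/2}$-neighborhood of $\mu(\Xi\times[0,n^{-1/2}/L])$. It contains at least $cN^{d/2}\sqrt{N/n}$ disjoint balls of radius $N^{-1/2}$, so (7) holds.

Each $u\in\mathcal T$ is within $3n^{-1/2}$ of $\mu(\theta',0)$ for a set of $\theta'$ of volume at least $cn^{-d/2}$. It is also within $2N^{-1/2}$ of $\mu(\eta')$ for a set of $\eta'$ of volume at least $cN^{-(d+1)/2}$. Integrating (6) over these sets gives (8), and (1) follows as before.

**Step 4: The exponent.** Let $\nu\ge1$, $\gamma=\gamma_\nu$ and $n=\lceil N^\gamma\rceil$. Then $\sqrt n\le2N^{\gamma/2}$ and
$$
(N/n)^{\nu/2}\le N^{\gamma^2/2}\le n^{\gamma/2}.
$$
By (1), one of $n^{\gamma/2}\mathrm{err}_n$ and $N^{\gamma/2}\mathrm{err}_N$ is at least $c$.

If $\nu=0$ and the errors tended to zero, we could fix a large $n$ with $\mathrm{err}_n<c/2$ and let $N\to\infty$ in (1). This gives a contradiction and completes the proof of (a).

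**Step 5: Attainment.** Constants may now depend on $\phi$. Put $\gamma=\gamma_\nu$ and $r=P_nS-P_{\hat\eta}S$. Select $\mathcal M_2$ when
$$
|r|<|\hat t|^{1/\gamma}.
$$
Write $\xi_n=(\xi_T,\xi_S)$. Then $|\hat\eta-\eta|+|r|\le C|\xi_n|/\sqrt n$.

Under $\mathcal M_1$, we have $|\hat t|\le C|\xi_T|/\sqrt n$. For fixed $\xi_T$, selecting $\mathcal M_2$ confines $\xi_S$ to a ball of radius $\sqrt n\,|\hat t|^{1/\gamma}$. Lemma 1, applied after an invertible affine transformation, gives
$$
\alpha_n\le Ce^{-cn^{1/9}}+C\,n^{\nu(1-1/\gamma)/2}\int_{\mathbb R^{d+1}}|v|^{\nu/\gamma}e^{-c|v|^2}dv\le Cn^{-\gamma/2}.
$$

Under $\mathcal M_2$, selecting $\mathcal M_1$ implies
$$
|t|\le|\hat t-t|+|r|^\gamma\le C(1+|\xi_n|)\,n^{-\gamma/2}.
$$
By Chebyshev's inequality, this has probability at most $C(1+n^{\gamma/2}|t|)^{-2}$. Integration over the prior gives $\beta_n\le Cn^{-\gamma/2}$. Enlarging $C$ covers small $n$. ∎

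### B.4 Proof of Theorem 3

**Step 1: Construction.** Put $A=17p_+$. For a small $\kappa\in(0,1/2]$, define
$$
\zeta(s)=\frac{\kappa s^2}{\log(e/s)}\quad(0<s\le1),\qquad \zeta(0)=0 .
$$
This function is increasing and Lipschitz. The initialization computes $s=\min(|\hat t|,1)$ and stores $z=\zeta(s)$. With $x$ the first coordinate of an observation, the refinement pools
$$
u_1=P_n(z-x)_+,\qquad u_2=P_n(2z-x)_+ .
$$
It writes the logit $\min(u_1,Az^2-u_2)$ into a second state coordinate. We select $\mathcal M_2$ when this logit is positive.

**Step 2: Error under $\mathcal M_1$.** If $u_1>0$, some observation has $x<z$, so $u_2\ge z/n$. Selecting $\mathcal M_2$ therefore implies $z>1/(An)$. This forces either $s\ge n^{-1/4}$ or $s^2\ge\log n/(4\kappa An)$. For small $\kappa$, (2) gives $\alpha_n\le C/n$.

**Step 3: Error under $\mathcal M_2$.** Let $|t|\ge n^{-1/2}$, and put $z_t=\zeta(|t|/2)\ge ct^2/\log n$. Let $F_n$ be the empirical distribution function of $x$. Consider the three events
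$$
z\ge z_t,\qquad \min_i x_i<z_t,\qquad F_n(2^jz_t)\le2p_+2^jz_t\ \text{ for all } j\ge1 .
$$
By (2), the first fails with probability at most $Ce^{-cnt^2}$. The second fails with probability at most $e^{-p_-nz_t}$. By Chernoff's bound, the third fails with probability at most
$$
1\wedge\sum_{j\ge1}e^{-p_+n2^jz_t/3}\le Ce^{-cnz_t}.
$$

When all three hold, $u_1>0$ and $F_n(v)\le4p_+v$ for every $v\ge2z_t$. Hence
$$
u_2\le2zF_n(2z)\le16p_+z^2,
$$
and $\mathcal M_2$ is selected. Therefore
$$
\beta_n\le Cn^{-1/2}+C\int_{\mathbb R}e^{-cnt^2/\log n}\,dt\le C\sqrt{\log n/n}.\qquad∎
$$

### B.5 Proof of Theorem 4

**Step 1: Coordinates and the upper bound.** Let $r=P_nS-P_{\hat\eta}S$. Let $\Omega(\eta)$ be the limiting covariance of $\sqrt n(\hat\eta-\eta,r)$, with the corresponding blocks $\Omega_{ij}$. Uniformly for bounded $\xi_n$,
$$
\xi_n=G(\eta)\sqrt n(\hat\eta-\eta)+(0,\sqrt n\,r)+o(1). \tag{9}
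$$
Thus $(\Omega^{-1})_{11}=G^\top\Sigma^{-1}G$, and $\Omega_{11}-\Omega_{12}\Omega_{22}^{-1}\Omega_{21}=V$.

Evaluating all matrices at $\hat\eta$, define
$$
\tilde\eta=\hat\eta-\Omega_{12}\Omega_{22}^{-1}r,\qquad x=V^{-1/2}(\eta-\tilde\eta),\qquad y=\Omega_{22}^{-1/2}r,\qquad Q=|x|^2+|y|^2 .
$$
Given $\eta$, the vector $\sqrt n(x,y)$ converges in law to $\mathcal N(0,I_k)$, and its norm is at most $C|\xi_n|$. The decoder $\mathcal N(\tilde\eta,V(\hat\eta)/n)$ therefore has loss tending to $H$.

For $y\ne0$, define the Student density
$$
q^*(\eta\mid P_n\phi)=\frac{\Gamma(k/2)}{\Gamma(\nu/2)\,\pi^{D/2}\sqrt{\det V(\hat\eta)}}\;\frac{|y|^\nu}{Q^{k/2}} .
$$
Set $q^*=f_2$ when $y=0$, and let $Z_n=\log(n^{D/2}/q^*)$. Since $\mathbb E\log\chi^2_j=\psi(j/2)+\log2$, the limit law of $Z_n$ has mean $H^*=H+e_\nu-e_k$.

Enlarge the probability space so that an event $E_n$ marks the component with density $h_n$ in Lemma 1. The tail bound on $h_n$ gives $\mathbb P(E_n,\sqrt n|y|\le s)\le Cs^\nu$. Hence $\mathbb E[Z_n^2;E_n]\le C$, and $\mathbb E[Z_n;E_n]\to H^*$.

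Consider the decoder $(1-\epsilon)q^*+\epsilon f_2$. Its normalized loss is at most $Z_n-\log(1-\epsilon)$ on $E_n$, and at most $O(\log n)$ on $E_n^c$. Its upper limit is therefore at most $H^*-\log(1-\epsilon)$.

**Step 2: Uniform integrability for an arbitrary decoder.** Fix $q$, and put $W_n=\log\{q(\eta\mid P_n\phi)/n^{D/2}\}$. We claim that $\mathbb E(W_n)_+^2\le C$.

Let $\pi_n$ be the posterior density given all the data, evaluated at the true $\eta$. Since $\mathbb E[q/\pi_n]\le1$, the positive part of $\log(q/\pi_n)$ has bounded second moment.

Restrict the normalizing integral of the posterior to $B(\eta,n^{-1/2})\cap\Xi_2$. Jensen's inequality, with the average taken over $\eta'$ in this set, gives
$$
\log\frac{\pi_n}{n^{D/2}}\le C+\operatorname*{avg}_{\eta'}\sum_{i=1}^n\log\frac{p_\eta}{p_{\eta'}}(X_i).
$$
Given $\eta$, the summands are independent, with mean $O(1/n)$ and size $O(n^{-1/2})$. The right side thus has bounded second moment, which proves the claim.

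**Step 3: Averaging over sample sizes.** For $K>1$, let
$$
A_n=E_n\cap\bigl\{|\xi_n|\le K,\ \ \sqrt n|y|\ge1/K,\ \ \mathrm{dist}(\eta,\partial\Xi_2)\ge1/K\bigr\}.
$$
Then $\delta_K=\limsup_n\mathbb P(A_n^c)$ tends to zero as $K\to\infty$.

By Lemma 1, (9) and a change of variables, the joint density of $(\hat\eta,y,\eta)$ on $A_n$ is, uniformly,
$$
(1+o(1))\,\frac{f_2(\hat\eta)}{\sqrt{\det V(\hat\eta)}}\Bigl(\frac n{2\pi}\Bigr)^{k/2}e^{-nQ/2}.
$$
Sum these densities with weights $1/n$ over $N\le n\le N^2$. On their supports, $Q\le CK^2/N$. As $Q\to0$,
$$
\sum_{n\ge1}n^{k/2-1}e^{-nQ/2}\sim\Gamma(k/2)(2/Q)^{k/2}.
$$
The weighted sum of the densities is therefore at most
$$
(1+o(1))\,f_2(\hat\eta)\;q^*\;\frac{\Gamma(\nu/2)}{\pi^{\nu/2}|y|^\nu}\;\mathbf 1\Bigl\{\frac1{KN}\le|y|\le\frac{CK}{\sqrt N}\Bigr\}.
$$
Multiply by $q/q^*$ and integrate, first over $\eta$ and then over $(\hat\eta,y)$. The unit sphere in $\mathbb R^\nu$ has area $2\pi^{\nu/2}/\Gamma(\nu/2)$, so
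$$
\sum_{n=N}^{N^2}\frac1n\,\mathbb E[q/q^*;A_n]\le(1+o(1))\log N .
$$

The weights sum to $\log N+o(1)$, and $W_n+Z_n=\log(q/q^*)\le q/q^*-1$. Hence the normalized weighted average of $\mathbb E[W_n+Z_n;A_n]$ is at most $\delta_K+o(1)$.

By the second moment bounds in Steps 1 and 2 and the Cauchy–Schwarz inequality, the same average of $\mathcal L_n(q)=-\mathbb EW_n$ is at least $H^*-C\sqrt{\delta_K}-o(1)$. Let $N\to\infty$ and then $K\to\infty$. ∎

## Appendix C. Proof of the Technical Lemma

**Step 1: A component with bounded density.** Let $A_i,B_i$, $1\le i\le k$, be independent uniform points of the cube. Define
$$
F(s)=\sum_{i=1}^k\phi\bigl((1-s_i)A_i+s_iB_i\bigr),\qquad s\in[0,1]^k .
$$
Let $M$ be the matrix with columns $\phi(B_i)-\phi(A_i)$.

The function $F(s)-Ms$ agrees on opposite faces of $[0,1]^k$. If $M$ is invertible, $F$ therefore induces a map $\mathbb R^k/\mathbb Z^k\to\mathbb R^k/M\mathbb Z^k$ that is homotopic to the homeomorphism induced by $M$. This map has nonzero degree and is surjective. Hence
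$$
\mathrm{vol}(\mathrm{im}\,F)\ge|\det M|.
$$
The columns of $M$ are independent and centered, with covariance $2I$, so $\mathbb E(\det M)^2=2^kk!$. Since $|\det M|\le C\Lambda^k$, we obtain $\mathbb E|\det M|\ge c\Lambda^{-k}$.

The map $F$ is $C\Lambda$-Lipschitz. For every Borel set $E$, it follows that
$$
\mathrm{vol}(F^{-1}E)\ge c\Lambda^{-k}\,\mathrm{vol}(E\cap\mathrm{im}\,F).
$$
For uniform $s$, the points $(1-s_i)A_i+s_iB_i$ are independent and have densities at most $2^{d_X}$. Since $P$ has density at least $p_-$, the law of $\sum_{i\le k}\phi(X_i)$ dominates the density $c\Lambda^{-k}\,\mathbb P(v\in\mathrm{im}\,F)$.

Translate this component by $-kP\phi$ and call its density $b$. We may take $b\le1$. It is supported in $B(0,C\Lambda)$ and has mass $\epsilon\ge c\Lambda^{-2k}$.

**Step 2: High frequencies.** Let $\chi$ be the characteristic function of $\phi-P\phi$. Write $\chi^k=\hat b+\hat a$, where $|\hat a|\le1-\epsilon$. Fix a small $c_0>0$, and let $|\omega|\ge c_0/\Lambda$.

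For any phase $\vartheta$, consider the points $v\in B(0,C\Lambda)$ at which $\omega^\top v-\vartheta$ is within $\delta$ of $2\pi\mathbb Z$. They lie in parallel slabs of total volume at most $C\delta\Lambda^k$. With $\delta=c\epsilon\Lambda^{-k}$, at least half the mass of $b$ lies outside these slabs. Thus $|\hat b(\omega)|\le\epsilon-c\epsilon\delta^2$, and
$$
\max\bigl(|\chi(\omega)|^k,\,|\hat a(\omega)|\bigr)\le1-c\Lambda^{-8k}. \tag{10}
$$

**Step 3: Fourier inversion.** Write $n=kJ+j$ with $0\le j<k$. In the convolution of the $J$ blocks, discard the terms that contain fewer than two copies of $b$. Their mass is at most
$$
(1+J)(1-\epsilon)^{J-1}\le Ce^{-cn^{1/9}}.
$$
The retained measure has Fourier transform
$$
\chi^j\bigl\{(\hat a+\hat b)^J-\hat a^J-J\hat b\,\hat a^{J-1}\bigr\}.
$$
By Taylor's formula along the segment from $\hat a$ to $\chi^k$, its modulus is at most
$$
J^2|\hat b|^2\max(|\hat a|,|\chi|^k)^{J-2}.
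$$
Plancherel's theorem gives $\int|\hat b|^2\le(2\pi)^k$. Also, $n\Lambda^{-8k}\ge n^{1/9}$. By (10), the frequencies $|\omega|\ge c_0/\Lambda$ therefore contribute at most $Ce^{-cn^{1/9}}$ to the density of the retained part of $\xi_n$, including the scaling factor $n^{k/2}$.

At the remaining frequencies, the transform differs from $\chi^n$ by at most the discarded mass. Since $P|\omega^\top(\phi-P\phi)|^3\le C\Lambda|\omega|^3$, the usual expansion of $\log\chi$ gives, for small $c_0$,
$$
\bigl|\chi(\omega/\sqrt n)^n-e^{-\omega^\top\Sigma\omega/2}\bigr|\le C\Lambda n^{-1/2}|\omega|^3e^{-c|\omega|^2},\qquad|\omega|\le c_0\sqrt n/\Lambda .
$$
Because $\Lambda\le n^{1/9}$, inversion shows that the retained density is uniformly within $Cn^{-1/3}$ of $g_\Sigma$. In particular, it is bounded by $C$.

**Step 4: Tails.** Split the sample into two nearly equal halves, and write $\xi_n=\xi'+\xi''$ for their contributions. Apply Step 3 to each half, and let $h_n$ be the convolution of the two retained densities. The bounds on the discarded mass and on the uniform error are preserved.

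Both retained densities are bounded by $C$. Splitting the convolution according to which summand has norm at least $|v|/2$ gives
$$
h_n(v)\le C\,\mathbb P(|\xi'|\ge|v|/2)+C\,\mathbb P(|\xi''|\ge|v|/2)\le Ce^{-c|v|^2/\Lambda^2}.
$$
The last bound is Hoeffding's inequality, using $\|\phi\|_\infty\le C\Lambda$. ∎
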